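# Linear Causal Bandits in Polynomial Time: Unknown Graph and Path Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear causal bandit with soft interventions on $N$ nodes has $2^N$ arms. Existing regret guarantees rely on a search over these arms and, when the graph is unknown, on an identifiability condition. This paper studies what can be achieved in polynomial time with neither. The answer is governed by the *cancellation* $\gamma$, which measures the weight of causal paths that offset one another. Let $H$ bound the total absolute weight of the paths into a node. For every linear causal bandit, with an unknown graph of any depth and degree and arbitrarily confounded noise, we give a polynomial-time algorithm with regret $O(H\gamma T)+\tilde O(\mathrm{poly}(N,H)\,T^{2/3})$. Unless $\mathsf{NP}=\mathsf{RP}$, a term of order $\gamma T$ is unavoidable in polynomial time, even for a known model of depth three with one negative edge and constant $H$. If the paths from each node to the reward share a fixed but unknown sign, we obtain regret $\tilde O(\mathrm{poly}(N,H)\sqrt T)$ in polynomial time. If these signs are known, as for nonnegative weights, the minimax regret $\tilde\Theta(H\sqrt T)$ is attained with $O(N)$ operations per round and no knowledge of the graph.

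## 1 Motivation & Overview

In a causal bandit (CB), a learner repeatedly intervenes on a causal system to maximize one of its variables [2]. Under a linear structural equation model (SEM) with soft interventions, every node has two mechanisms, and an arm selects one mechanism per node. The $2^N$ arms share polynomially many parameters, which makes it statistically possible to compete with the best arm. It does not provide a way of finding that arm efficiently.

For *known* graphs, the optimistic algorithms of [3, 4] achieve $\sqrt T$ regret by maximizing a nonconvex index over all interventions. For *unknown* graphs, most results concern do-interventions [5–9], and the study in [9] shows that recovering the graph can conflict with minimizing regret. Soft interventions on unknown graphs are considered in [1, 10].

The closest work is that of Yan and Tajer [1]. They assume that every intervention on a non-root node shifts the mean of each descendant by at least a known $\eta$. They estimate the graph under this condition and then eliminate arms. Their algorithm, GA-LCB, makes the index of a single arm cheap to evaluate, but it evaluates that index on a candidate set that initially contains all $2^N$ arms. Two goals therefore remain open: polynomial running time, and a guarantee for such an algorithm that needs no identifiability condition.

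Without identifiability, exploration must be directed. Consider a chain of length $L$ in which each node transmits its input under only one of its mechanisms. Single-node interventions may reveal nothing about the reward, and a random intervention opens the chain with probability $2^{-L}$.

**Table 1.** Regret on unknown graphs, with the scale $m$ of the variables suppressed. Here $d$ is the maximum in-degree, $L$ is the depth, $R=m^2/\eta^2$, and $\kappa>1$ is a conditioning parameter of [1].

| Result | Models | Needs $\eta$ | Regret | Polynomial time | Lower bound |
|---|---|---|---|---|---|
| GA-LCB [1] | any signs | yes | $\tilde O((\kappa d)^{L-1/2}\sqrt T+d+RN)$ | no | $\Omega(d^{L-3/2}\sqrt T)$ |
| Theorem 2 | any signs | no | $4H\gamma T+\tilde O(N^{8/3}H^{4/3}T^{2/3})$ | yes | $\Omega(\gamma T)$, computational |
| Theorem 3 | fixed unknown signs | no | $\tilde O(N^{9/2}H^3\sqrt T)$ | yes | $\Omega(N\sqrt T)$ |
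| Theorem 5 | known signs | no | $\tilde O(H\sqrt T)$ | yes | $\Omega(H\sqrt T)$ |

**Contributions.**

- **Polynomial time.** To our knowledge, these are the first polynomial-time algorithms with regret guarantees against all $2^N$ soft interventions on an unknown graph.
- **No identifiability.** The main results need no intervention strength, faithfulness, sparsity, or eigenvalue condition. The noise coordinates may be dependent.
- **The price of efficiency.** For bounded $H$, the worst-case per-round regret that polynomial-time learners cannot remove is $\Theta(\gamma)$, unless $\mathsf{NP}=\mathsf{RP}$.
- **Square-root regret.** Fixed signs yield $\sqrt T$ regret. With known signs the rate is minimax optimal up to a logarithmic factor, and knowing the graph does not improve it.

**Origins of the techniques.** Optimizing backward from a library of earlier solutions follows policy search by dynamic programming [11] and policy covers [12]. Those methods are given the order of the decisions, whereas we must work with a possibly wrong order. Lemma 1(a) is a form of the performance difference lemma [13], and running one learner per node follows [14]. Tracking a maximum and a minimum for every node is the standard embedding of a signed system into a monotone one [15]. Freezing nodes is a form of action elimination [16]. Our hardness gadget adapts the reduction from Max-Cut to the cut norm in [17].

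**Notations.** We write $[N]=\{1,\dots,N\}$ and $x_+=\max\{x,0\}$. For $a\in\{0,1\}^N$, the vector $a^{k\leftarrow\sigma}$ is $a$ with coordinate $k$ set to $\sigma$, and
$$\partial_kf(a)\triangleq f(a^{k\leftarrow1})-f(a^{k\leftarrow0}).$$
The notation $\tilde O$ hides constants and logarithmic factors.

## 2 Causal Bandit Problem Setup

**Causal graph.** Let $\mathcal G$ be a directed acyclic graph on $[N]$. A *root* is a node without parents. Ancestors and descendants are strict. Node $N$ is the reward node, and we assume that it is not a root.

**Data model and soft interventions.** The observational and interventional weight matrices $B^0$ and $B^1$ satisfy $B^\sigma_{jk}=0$ unless $j\to k$ is an edge. An intervention is a vector $a\in\{0,1\}^N$, and column $k$ of $B_a$ is column $k$ of $B^{a_k}$. Under $a$,
$$X=B_a^\top X+\epsilon ,$$
where $\epsilon$ is drawn afresh in each round from a fixed law with mean $\nu$. We write $\mu(a)\triangleq\mathbb E_a[X]$.

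**Problem statement.** In round $t$, the learner chooses $a(t)$ and observes the whole vector $X(t)$. For a known horizon $T\ge2$, its expected regret is
$$\mathbb E[\mathcal R(T)]\triangleq T\max_a\mu_N(a)-\mathbb E\sum_{t=1}^T\mu_N(a(t)).$$

**Causal paths.** The *weight* of a directed path under $a$ is the product of the entries of $B_a$ along it. A path with no edges has weight one. For a non-root $k$, let $p^+_{k,i}(a)$ and $p^-_{k,i}(a)$ be the total absolute weights of the positive and the negative paths from $k$ to $i$. The *total effect* of $k$ on $i$ is
$$h_{k,i}(a)\triangleq p^+_{k,i}(a)-p^-_{k,i}(a).$$
Paths from roots are not counted, because the mean of a root never changes. Let $\mathcal S$ be the set of non-root nodes that have a path of nonzero weight to $N$ under some intervention. In particular, $N\in\mathcal S$.

**Assumption 1 (Unknown model).** The graph, both weight matrices, and the joint law of $\epsilon$ are unknown.

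**Assumption 2 (Scale).** For a known $m$ and all $a$ and $i$, we have $|\mu_i(a)|\le m$, and $X_i-\mu_i(a)$ is $m$-sub-Gaussian under $a$.

**Assumption 3 (Total influence).** For a known $H\ge1$, all $a$, and all $i\in\mathcal S$,
$$\sum_{k\text{ non-root}}\big(p^+_{k,i}(a)+p^-_{k,i}(a)\big)\le H .$$

The setting of [1] has $\|X\|\le m$ and weights in $[-1,1]$. It satisfies these assumptions with $H=2d^{L-1}$ for $d\geq2$. If every column of the weight matrices has $\ell_1$-norm at most one, then $H=L$ suffices.

**Definition 1 (Cancellation).** The cancellation of a model is
$$\gamma\triangleq\max_{a}\ \max_{i\in\mathcal S}\sum_{k\text{ non-root}}\min\big\{p^+_{k,i}(a),\,p^-_{k,i}(a)\big\}.$$

**Definition 2 (Coherence).** A model is *coherent* if there is $\tau\in\{\pm1\}^N$ such that, under every intervention, every path of nonzero weight from a non-root $k$ to $N$ has sign $\tau_k$.

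The learner does not know $\gamma$. Models with nonnegative weights are coherent, and coherent models have $\gamma=0$ (Appendix D). We also have $\gamma=0$, for arbitrary weights, whenever each non-root node has at most one path to the reward. This covers all polytrees and all graphs of depth two. Neither definition restricts nodes that cannot affect the reward.

## 3 Sweep-and-Freeze Algorithm

**Algorithm overview.** The algorithm estimates no edge weights. Step 1 keeps, for each node, the best interventions found so far for making its mean large and for making it small. To improve a target node $i$, it visits each other node $k$, measures the sign of the effect of $k$ on $i$, and copies the bit of $k$ from the appropriate stored intervention.

The measurement is informative only if switching $k$ moves $\mu_k$. We therefore temporarily copy a stored intervention onto the nodes already certified to be ancestors of $k$. This leaves $h_{k,i}$ exactly unchanged, since that effect depends only on the descendants of $k$. Both the ancestor sets and the visiting order may be inadequate. An audit either shows that this did no harm or certifies a new ancestor relation.

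Step 2 repeatedly applies Step 1 to a shrinking set of interventions, so that precise measurements are made only on nearly optimal arms.

### 3.1 Step 1: Optimization without the Graph

A *subcube* is a set $\mathcal C=\prod_k\mathcal C_k$ with $\emptyset\ne\mathcal C_k\subseteq\{0,1\}$. Node $k$ is *free* if $|\mathcal C_k|=2$, and *frozen* otherwise. For an accuracy $\delta\in(0,m]$, we use three operations.

- To **query** $a$, play it $\lceil2m^2\iota/\delta^2\rceil$ times, where $\iota\triangleq\log(2NT^2)$, and store the empirical mean $\hat\mu(a)$. Within one call of Algorithm 1, a repeated query returns the stored value.
- To **probe** a free node $k$ at $a$, query $a^{k\leftarrow0}$ and $a^{k\leftarrow1}$. The probe is *decisive for $i$* if both $|\partial_k\hat\mu_k(a)|$ and $|\partial_k\hat\mu_i(a)|$ exceed $2\delta$. Its *sign* is then the sign of $\partial_k\hat\mu_k(a)\,\partial_k\hat\mu_i(a)$.
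- Whenever two queried interventions differ only in coordinate $l$, and their estimates at a node $k\ne l$ differ by more than $2\delta$, **record** the arc $l\to k$.

---
**Algorithm 1: Optimize$(\mathcal C,\delta)$**

1. Start with no recorded arcs and a library $\mathcal L$ containing one queried element of $\mathcal C$.
2. For each stage $r=1,\dots,N$:
   - For each node $k$ and sign $\omega\in\{\pm1\}$, choose $a^{k,\omega}\in\arg\max_{a\in\mathcal L}\omega\hat\mu_k(a)$.
   - For each node $i$, sign $s$, and bit $\sigma\in\mathcal C_i$, repeat Sweep$(i,s,\sigma)$ until a run records no new arc. Call the output of that run $c^{i,s,\sigma}$.
   - Query all these outputs and add them to $\mathcal L$.
3. Return the outputs of the last stage and their estimates.

**Sweep$(i,s,\sigma)$**

1. For the duration of this run, fix $A_k=\{l:\ l\to k\text{ is recorded}\}$. Let $z^{k,\omega}(c)$ equal $a^{k,\omega}$ on $A_k$ and $c$ elsewhere.
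2. List the free nodes other than $i$ as $k_1,\dots,k_n$, so that the head of each recorded arc among them precedes its tail. Choose $c^0\in\mathcal C$ with $c^0_i=\sigma$.
3. For $q=1,\dots,n$, put $k=k_q$ and $c^q=c^{q-1}$. Probe $k$ at $z^{k,+}(c^{q-1})$ and $z^{k,-}(c^{q-1})$. If one of these probes is decisive for $i$, with sign $u$, set $c^q_k=a^{k,su}_k$.
4. *Audit.* For each $q$ and $\omega$, put $k=k_q$. Probe $k$ at every point of one shortest hypercube path from $a^{k,\omega}$ to $z^{k,\omega}(c^q)$, and then at $z^{k,\omega}(c^{q+1}),\dots,z^{k,\omega}(c^n)$.
5. Return $c^n$.
---

Let $\mathcal E$ be the event that every query completed within the horizon satisfies $\|\hat\mu(a)-\mu(a)\|_\infty\le\delta$. There are at most $T$ such queries, so the sub-Gaussian tail bound gives $\mathbb P(\mathcal E)\ge1-1/T$. On $\mathcal E$, every recorded arc leads from an ancestor to a descendant. If the arcs ever form a cycle, then $\mathcal E$ has failed, and the learner plays arbitrarily from then on.

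### 3.2 Step 2: Sequential Design of Interventions

For a general model, the learner calls Algorithm 1 once on $\{0,1\}^N$ and commits to the returned intervention with the largest estimated reward. For a coherent model, it runs Algorithm 2, which maintains a set $\mathcal K$ of nodes whose signs have been certified.

---
**Algorithm 2: Sweep-and-Freeze**

Set $\mathcal C=\{0,1\}^N$, $\mathcal K=\emptyset$, and $\delta=m$. Repeat the following iteration until round $T$, with $\zeta\triangleq50N^2H^2\delta$.

1. Run Optimize$(\mathcal C,\delta)$. For each free $k\in\mathcal K$ and each bit $\sigma$, put $\hat V_k^\sigma=\hat\tau_k\,\hat\mu_k(c^{k,\hat\tau_k,\sigma})$.
2. If $|\hat V_k^1-\hat V_k^0|>2\zeta$ for some such $k$, freeze $k$ at the bit with the larger value and end the iteration.
3. Let $a^-$ be the returned intervention with the smallest estimated reward. Let $\mathcal C'\subseteq\mathcal C$ be the subcube of interventions that agree with $a^-$ on $\mathcal K$.
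4. Run Optimize$(\mathcal C',\delta)$, and let $a^+$ be the returned intervention with the largest estimated reward.
5. Follow a shortest hypercube path from $a^-$ to $a^+$, probing the node switched at each step. If the probe of some node $k$ is decisive for $N$, add $k$ to $\mathcal K$ and let $\hat\tau_k$ be the sign of the probe. If no probe is decisive, halve $\delta$.
---

### 3.3 Computational Efficiency

A call of Algorithm 1 contains at most $4N^2$ sweeps that record no new arc, and at most $N^2$ sweeps that record one. Each sweep makes $O(N^2)$ queries, so a call makes $O(N^4)$ queries, all inside $\mathcal C$. The other operations are averaging, comparison, and topological sorting. Both learners therefore run in time $\mathrm{poly}(N)\,T$ and use no optimization oracle.

## 4 Regret Analysis

Assumptions 1–3 are in force for all upper bounds. The proofs are in the appendices.

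### 4.1 Bounds without Side Information

The central result is that Algorithm 1 approximately maximizes and minimizes every node that can affect the reward.

**Theorem 1 (Optimization).** On $\mathcal E$, the outputs of Optimize$(\mathcal C,\delta)$ satisfy, for all $i\in\mathcal S$, $s\in\{\pm1\}$, and $\sigma\in\mathcal C_i$,
$$s\,\mu_i(c^{i,s,\sigma})\ \ge\ \max_{a\in\mathcal C:\,a_i=\sigma}s\,\mu_i(a)-48N^2H^2\delta-4mH\gamma .$$

Balancing the cost of this call against its accuracy gives a guarantee for every linear CB.

**Theorem 2 (Achievable Regret – All Models).** With $\delta=m\min\{1,(N^2/(H^2T))^{1/3}\}$, running Algorithm 1 and then committing ensures
$$\mathbb E[\mathcal R(T)]\le4mH\gamma T+\tilde O\big(mN^{8/3}H^{4/3}T^{2/3}\big).$$

For coherent models, freezing gives the optimal dependence on the horizon.

**Theorem 3 (Achievable Regret – Coherent Models).** On every coherent model, Algorithm 2 ensures
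$$\mathbb E[\mathcal R(T)]\le\tilde O\big(mN^{9/2}H^3\sqrt T\big).$$

Next, we show that the linear term in Theorem 2 cannot be removed. The learner in this lower bound may be randomized and may be given the entire model.

**Theorem 4 (Computational Lower Bound).** Suppose that $\mathsf{NP}\ne\mathsf{RP}$. Fix a rational $\theta\in(0,1]$ and a polynomial horizon $T=T(N)$. No polynomial-time learner ensures $\mathbb E[\mathcal R(T)]\le\theta T/2000$ on all models of depth three with one negative edge, independent bounded noise, $m=7$, $H=5$, and $\gamma\le\theta$.

We make three observations.

- **Two sharp boundaries.** Regret $\mathrm{poly}(N,m,H)\,T^{1-c}$ for some $c>0$ is achievable in polynomial time at depth two with any signs, and at any depth with no negative edge. It is not achievable at depth three with one negative edge, unless $\mathsf{NP}=\mathsf{RP}$.
- **Unknown graph.** The upper bound in Theorem 2 uses no structural knowledge, while the lower bound allows complete knowledge. For bounded $m$ and $H$, their linear terms agree up to a constant factor.
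- **Graph topology.** Depth and degree enter only through $H$. For normalized weights, the sublinear terms are polynomial in the depth.

### 4.2 Bounds with Known Signs

Suppose that the learner knows whether each variable helps or harms the reward. Each node $k$ can then run its own two-armed EXP3 algorithm to select $a_k$. The nodes randomize independently. The payoff of node $k$ is $\tau_kX_k$, clipped to $[-M,M]$, where $M=m(1+\sqrt{2\log T})$.

**Theorem 5 (Achievable Regret – Known Signs).** Suppose that the learner is given $\tau\in\{\pm1\}^N$ such that, for some optimal $a^*$, we have $\tau_kh_{k,N}(a^*)\ge0$ for every non-root $k$. The node-wise algorithm uses $O(N)$ operations per round and ensures
$$\mathbb E[\mathcal R(T)]=O\big(mH\sqrt{T\log T}\big).$$

The regularity condition of [1] supplies these signs for coherent models. Call a model *$\eta$-regular* if $|\partial_k\mu_j(\mathbf 0)|>\eta$ whenever $k$ is not a root and $j$ is $k$ or a descendant of $k$.

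**Corollary 1 (Achievable Regret – Regular Models).** For coherent $\eta$-regular models with known $\eta\le m$, weights in $[-1,1]$, and $d\ge2$, regret $\tilde O\big(m(d^{L-1}\sqrt T+RN)\big)$ is achievable with $O(N)$ operations per round.

On this class, the factor $(\kappa d)^{L-1/2}$ of [1] improves to $d^{L-1}$. Regularity alone does not make the problem tractable, as shown at the end of Appendix E.

Finally, Theorem 5 is tight up to its logarithm, and a polynomial dependence on $N$ in Theorem 3 is necessary.

**Theorem 6 (Statistical Lower Bounds).** Let $n=N-2\ge1$, $T\ge n^2$, and $m=2$. Every learner, even with a known graph and unlimited computation, has expected regret

1. at least $\sqrt{nT}/8$ on some model with nonnegative weights and $H=1+\sqrt n$; and
2. at least $n\sqrt T/16$ on some coherent model with $H=2$.

## 5 Conclusions

Path cancellation governs the computational difficulty of linear causal bandits with soft interventions. Without it, sublinear regret is achievable in polynomial time on an unknown and unidentifiable graph. With it, a proportional linear term is unavoidable in the worst case.

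Three questions remain open. We do not know whether $T^{2/3}$ can be improved to $\sqrt T$ in polynomial time when $\gamma=0$ but interventions reverse the signs of effects. We do not know whether the factor $H$ in the linear term is needed. The exponents of $N$ and $H$ in Theorems 2 and 3 have not been optimized.

## References

[1] Z. Yan and A. Tajer. Linear causal bandits: Unknown graph and soft interventions. *NeurIPS*, 2024.

[2] F. Lattimore, T. Lattimore, and M. Reid. Causal bandits: Learning good interventions via causal inference. *NeurIPS*, 2016.

[3] B. Varıcı, K. Shanmugam, P. Sattigeri, and A. Tajer. Causal bandits for linear structural equation models. *JMLR*, 2023.

[4] Z. Yan, D. Wei, D. Katz-Rogozhnikov, P. Sattigeri, and A. Tajer. Causal bandits with general causal models and interventions. *AISTATS*, 2024.

[5] Y. Lu, A. Meisami, and A. Tewari. Causal bandits with unknown graph structure. *NeurIPS*, 2021.

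[6] M. Konobeev, J. Etesami, and N. Kiyavash. Causal bandits without graph learning. arXiv:2301.11401, 2023.

[7] A. Malek, V. Aglietti, and S. Chiappa. Additive causal bandits with unknown graph. *ICML*, 2023.

[8] S. Feng, N. Xiong, and W. Chen. Combinatorial causal bandits without graph skeleton. arXiv preprint, 2023.

[9] M. Shahverdikondori, J. Etesami, and N. Kiyavash. Graph learning is suboptimal in causal bandits. arXiv:2510.16811, 2025.

[10] C. Peng, D. Zhang, and U. Mitra. Asymmetric graph error control with low complexity in causal bandits. arXiv:2408.11240, 2024.

[11] J. A. Bagnell, S. Kakade, A. Ng, and J. Schneider. Policy search by dynamic programming. *NeurIPS*, 2003.

[12] D. Misra, M. Henaff, A. Krishnamurthy, and J. Langford. Kinematic state abstraction and provably efficient rich-observation reinforcement learning. *ICML*, 2020.

[13] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

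[14] E. Even-Dar, S. Kakade, and Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 2009.

[15] G. Enciso, H. Smith, and E. Sontag. Nonmonotone systems decomposable into monotone systems with negative feedback. *Journal of Differential Equations*, 2006.

[16] E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

[17] N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing*, 2006.

[18] J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 2001.

[19] S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 2012.

---

# Supplementary Materials

## A Additional Notations

In the proofs of the upper bounds, we absorb the roots into the intercepts. Put
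$$\nu_k^\sigma\triangleq\nu_k+\sum_{j\text{ root}}B^\sigma_{jk}\nu_j ,$$
and then set the rows of $B^0$ and $B^1$ indexed by roots to zero. With
$$Q_k^\sigma(y)\triangleq\nu_k^\sigma+\sum_jB^\sigma_{jk}y_j ,$$
the means satisfy $\mu_k(a)=Q_k^{a_k}(\mu(a))$. We write $h_{k,i}(a)=[(I-B_a)^{-1}]_{k,i}$ for all $k$. This agrees with Section 2 for non-roots and vanishes for roots $k\ne i$.

The weight of a path starting at $k$ does not depend on $a_k$. Consequently,
$$k\in\mathcal S\ \text{ and }\ B^\sigma_{jk}\ne0\quad\Longrightarrow\quad j\in\mathcal S. \tag{1}$$

## B Decomposition of Node-level Means

**Lemma 1.** For every intervention $a$, the following hold.

(a) For all $y\in\mathbb R^N$ and $i\in[N]$,
$$\mu_i(a)-y_i=\sum_kh_{k,i}(a)\big(Q_k^{a_k}(y)-y_k\big).$$

(b) The effect $h_{k,i}(a)$ depends only on the bits of the descendants of $k$. Moreover,
$$\mu_k(a^{k\leftarrow\sigma})=Q_k^\sigma(\mu(a)),\qquad\partial_k\mu_i(a)=h_{k,i}(a)\,\partial_k\mu_k(a).$$

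(c) For $i\in\mathcal S$ and $k\ne l$,
$$|\partial_k\partial_l\mu_i(a)|\le H\max\big\{|\partial_k\partial_l\mu_k(a)|,\ |\partial_k\partial_l\mu_l(a)|\big\}.$$

*Proof.* Coordinate $k$ of $(I-B_a^\top)(\mu(a)-y)$ is $Q_k^{a_k}(y)-y_k$. Inverting the matrix gives (a).

Each edge weight is selected by the bit of its head, which proves the first claim in (b). The second holds because the means of the parents of $k$ do not depend on $a_k$. For the third, apply (a) at $a^{k\leftarrow1}$ with $y=\mu(a^{k\leftarrow0})$. Only the term $k$ remains.

For (c), one of the two nodes is not a descendant of the other. If $l$ is not a descendant of $k$, then (b) gives $\partial_l\partial_k\mu_i=h_{k,i}\,\partial_l\partial_k\mu_k$, and $|h_{k,i}|\le H$. The other case is symmetric. ∎

The next identity keeps positive and negative paths apart. Given numbers $v_j(\omega)$ for $j\in[N]$ and $\omega\in\{\pm1\}$, define
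$$\Lambda_k^\sigma(\omega)\triangleq\omega\nu_k^\sigma+\sum_{j:\,B^\sigma_{jk}\ne0}|B^\sigma_{jk}|\;v_j\big(\omega\operatorname{sgn}B^\sigma_{jk}\big).$$

**Lemma 2.** Fix an intervention $c$, a node $i\in\mathcal S$, and a sign $s$. Let $P_k(\omega)$ be the total absolute weight, under $c$, of the paths from $k$ to $i$ of sign $s\omega$. Then
$$s\mu_i(c)=\Lambda_i^{c_i}(s)+\sum_{k\ne i}\sum_\omega P_k(\omega)\big[\Lambda_k^{c_k}(\omega)-v_k(\omega)\big].$$

*Proof.* Splitting each path at its first edge gives
$$\sum_{k,\omega}P_k(\omega)\sum_{j:\,B^{c_k}_{jk}\ne0}|B^{c_k}_{jk}|\,v_j\big(\omega\operatorname{sgn}B^{c_k}_{jk}\big)=\sum_{j\ne i}\sum_\omega P_j(\omega)v_j(\omega). \tag{2}$$
Since $\sum_\omega\omega P_k(\omega)=s\,h_{k,i}(c)$, Lemma 1(a) with $y=0$ gives
$$\sum_{k,\omega}P_k(\omega)\,\omega\nu_k^{c_k}=s\mu_i(c).$$
Add these identities and use $P_i(s)=1$ and $P_i(-s)=0$. ∎

## C Proof of Theorem 1 (Optimization)

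We work on $\mathcal E$. An estimated difference has error at most $2\delta$. By Lemma 1(b), a probe of $k$ at $a$ therefore satisfies, for $i\in\mathcal S$,
$$\begin{aligned}\text{decisive for }i&\ \Longrightarrow\ h_{k,i}(a)\ne0\text{ and the probe has its sign},\\ \text{not decisive for }i&\ \Longrightarrow\ |\partial_k\mu_i(a)|\le4H\delta .\end{aligned} \tag{3}$$

The proof has three parts. First, we show that a sweep copies the right bit wherever that bit matters. Second, we deduce a dynamic programming inequality. Third, we apply this inequality across the stages.

In Parts 1 and 2, fix $i\in\mathcal S$ and a run of Sweep$(i,s,\sigma)$ that records no new arc. Let $c=c^n$ be its output, and define
$$w_k\triangleq s\,h_{k,i}(c),\qquad \ell_k(\omega)\triangleq\mathbb 1\{c_k\ne a_k^{k,\omega}\}\,\big|\partial_k\mu_k(a^{k,\omega})\big| .$$

**Part 1: the audit.**

**Lemma 3.** For all $k\ne i$ and $\omega\in\{\pm1\}$, we have $(\omega w_k)_+\,\ell_k(\omega)\le44NH\delta$.

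*Proof.* We may assume that $\omega w_k>0$ and $c_k\ne a_k^{k,\omega}$. Then $k$ is free, say $k=k_q$. Write $z=z^{k,\omega}$ and
$$g_0=\partial_k\mu_k(a^{k,\omega}),\quad g_1=\partial_k\mu_k(z(c^q)),\quad g_2=\partial_k\mu_k(z(c)),\quad w'=s\,h_{k,i}(c^q).$$
Every node in $A_k$ is an ancestor of $k$. Applying $z^{k,+}$ or $z^{k,-}$ therefore leaves $h_{k,i}$ unchanged. By Lemma 1(b),
$$s\,\partial_k\mu_i(z(c^q))=w'g_1,\qquad s\,\partial_k\mu_i(z(c))=w_kg_2 .$$

Consider a step of the audit for $(k,\omega)$. Steps that change nothing, or change only bit $k$, do not alter the probe. Any other step changes one bit $l\notin A_k\cup\{k\}$, and all four corners of the corresponding square in coordinates $k,l$ are queried. The arc $l\to k$ is not recorded, so $|\partial_l\mu_k|\le4\delta$ for both values of bit $k$. Thus $|\partial_k\partial_l\mu_k|\le8\delta$. Each of the two portions of the audit has at most $N$ steps, and hence
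$$|g_1-g_0|\le8N\delta,\qquad|g_2-g_0|\le16N\delta .$$

In the second portion, $l$ comes after $k$ in the visiting order. The arc $k\to l$ is therefore not recorded either, and the same argument gives $|\partial_k\partial_l\mu_l|\le8\delta$. By Lemma 1(c), each such step changes $\partial_k\mu_i$ by at most $8H\delta$. Thus $|w_kg_2-w'g_1|\le8NH\delta$. Since $|w_k|,|w'|\le H$,
$$|(w_k-w')g_0|\le|w_kg_2-w'g_1|+H|g_2-g_0|+H|g_1-g_0|\le32NH\delta. \tag{4}$$

Suppose that a probe was decisive when $k$ was visited. By (3), the sweep set $c_k=a_k^{k,\operatorname{sgn}w'}$. Since $c_k\ne a_k^{k,\omega}$, the numbers $w'$ and $w_k$ have opposite signs. Then $|w_k|\le|w_k-w'|$, and (4) proves the claim.

Otherwise, (3) gives $|w'g_1|\le4H\delta$, so $|w'g_0|\le12NH\delta$. Together with (4), this gives $|w_kg_0|\le44NH\delta$. ∎

**Part 2: one sweep.** Define $\Lambda$ using $v_j(\omega)=\omega\mu_j(a^{j,\omega})$. By the choice of $a^{j,\omega}$,
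$$v_j(\omega)\ge\omega\mu_j(a)-2\delta\qquad\text{for every }a\text{ in the current library}. \tag{5}$$
Apply (5) with $a=a^{k,\omega}$ to each term of $\Lambda_k^{c_k}(\omega)$. Using Lemma 1(b),
$$\begin{aligned}\Lambda_k^{c_k}(\omega)-v_k(\omega)&\ge\omega\big[Q_k^{c_k}(\mu(a^{k,\omega}))-\mu_k(a^{k,\omega})\big]-2\delta\sum_j|B_{jk}^{c_k}|\\&\ge-\ell_k(\omega)-2\delta\sum_j|B_{jk}^{c_k}| .\end{aligned}$$
We substitute this into Lemma 2 and bound the two resulting sums. Identity (2) with all $v_j(\omega)=1$ gives
$$\sum_{k,\omega}P_k(\omega)\sum_j|B_{jk}^{c_k}|\le H .$$
Next, $P_k(\omega)=\min\{P_k(+),P_k(-)\}+(\omega w_k)_+$ and $\ell_k(\omega)\le2m$. By Definition 1 and Lemma 3,
$$\sum_{k\ne i}\sum_\omega P_k(\omega)\ell_k(\omega)\le4m\gamma+44N^2H\delta .$$
We conclude that
$$s\mu_i(c)\ge\Lambda_i^\sigma(s)-\xi,\qquad\text{where }\xi\triangleq46N^2H\delta+4m\gamma. \tag{6}$$

**Part 3: all stages.** Fix any $b\in\mathcal C$. Write $c_{(r)}^{k,\omega,\sigma}$ for the outputs of stage $r$. For $k\in\mathcal S$, put
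$$e_k^r\triangleq\max_{\omega\in\{\pm1\}}\omega\Big(\mu_k(b)-\mu_k\big(c_{(r)}^{k,\omega,b_k}\big)\Big).$$
At a stage $r\ge2$, the library contains the outputs of stage $r-1$. Hence (5) gives $v_j(\omega)\ge\omega\mu_j(b)-e_j^{r-1}-2\delta$ for $j\in\mathcal S$. Combining this with (1), (6), and $\mu_k(b)=Q_k^{b_k}(\mu(b))$ yields
$$e_k^r\le\xi+\sum_{j\in\mathcal S}|B_{jk}^{b_k}|\big(e_j^{r-1}+2\delta\big).$$
If column $k$ of $B_b$ is zero, then (6) gives $e_k^r\le\xi$ also for $r=1$.

Unroll this recursion from $(i,N)$. A path has at most $N-1$ edges, so any node reached at stage one has a zero column. Every path into $i$ contributes at most $\xi+2\delta$ times its absolute weight under $b$. Assumption 3 now gives
$$e_i^N\le H(\xi+2\delta)\le48N^2H^2\delta+4mH\gamma .$$
Taking $b$ to maximize $s\mu_i$ subject to $b\in\mathcal C$ and $b_i=\sigma$ completes the proof. ∎

## D Proofs of Theorems 2 and 3 (Intervention Design)

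In both proofs, the complement of $\mathcal E$ contributes at most $2m$ to the expected regret. We work on $\mathcal E$.

### D.1 All models

If $T<N^2/H^2$, the claim follows from $\mathbb E[\mathcal R(T)]\le2mT$. Otherwise, Algorithm 1 uses $O(N^4m^2\iota/\delta^2)$ rounds, each with regret at most $2m$. By Theorem 1, the committed intervention has regret at most $50N^2H^2\delta+4mH\gamma$ per round. The total is
$$4mH\gamma T+O\big(m^3N^4\iota/\delta^2+N^2H^2\delta T\big).$$
Substituting the stated $\delta$ proves Theorem 2. ∎

### D.2 Structure of coherent models

Let $k\in\mathcal S$ and $B_{jk}^\sigma\ne0$. Prepending this edge to a nonzero path from $k$ to $N$ shows that
$$\operatorname{sgn}B_{jk}^\sigma=\tau_j\tau_k. \tag{7}$$
Every nonzero path from $j$ to $i\in\mathcal S$ therefore has sign $\tau_j\tau_i$. In particular, $\gamma=0$.

Construct $a^*$ in topological order. For $k\in\mathcal S$, choose $a_k^*$ to maximize
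$$V_k^\sigma\triangleq\tau_kQ_k^\sigma(\mu(a^*)),$$
which depends only on bits already chosen. The other bits are arbitrary. By (1), (7), and induction, $a^*$ maximizes $\tau_k\mu_k$ simultaneously for all $k\in\mathcal S$. It is optimal because $\tau_N=1$. The same induction gives
$$V_k^\sigma=\max_{a:\,a_k=\sigma}\tau_k\mu_k(a),\qquad\text{attained at }(a^*)^{k\leftarrow\sigma}. \tag{8}$$
Put $\Delta_k=|V_k^1-V_k^0|$. Lemma 1(a) with $y=\mu(a^*)$ gives
$$\mu_N(a^*)-\mu_N(a)=\sum_{k\in\mathcal S:\ a_k\ne a_k^*}|h_{k,N}(a)|\,\Delta_k. \tag{9}$$

### D.3 Validity of freezing

We prove by induction that $\mathcal K\subseteq\mathcal S$, that $\hat\tau_k=\tau_k$ on $\mathcal K$, and that $a^*\in\mathcal C$.

A node enters $\mathcal K$ through a probe that is decisive for $N$. The first two claims thus follow from (3).

For a free $k\in\mathcal K$, both maximizers in (8) lie in $\mathcal C$. Theorem 1 gives $|\hat V_k^\sigma-V_k^\sigma|\le\zeta$. Line 2 can therefore freeze $k$ only at $a_k^*$, which proves the third claim. Moreover, if line 2 freezes nothing, then
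$$\Delta_k\le4\zeta\qquad\text{for every free }k\in\mathcal K. \tag{10}$$

### D.4 Bounding the regret

Consider an iteration that halves $\delta$. Let $b$ equal $a^-$ on $\mathcal K$ and $a^*$ elsewhere. Then $b\in\mathcal C'$, and $b$ differs from $a^*$ only at free nodes of $\mathcal K$. By (9) and (10), we have $\mu_N(b)\ge\mu_N(a^*)-4H\zeta$. Applying Theorem 1 to the two calls gives
$$\mu_N(a^+)\ge\mu_N(a^*)-4H\zeta-\zeta,\qquad\mu_N(a^-)\le\min_{a\in\mathcal C}\mu_N(a)+\zeta .$$
No probe in line 5 was decisive, so (3) gives $\mu_N(a^+)-\mu_N(a^-)\le4NH\delta\le\zeta$. Thus every intervention in $\mathcal C$ is within $7H\zeta$ of optimal.

The subcube only shrinks. Hence, in an iteration with accuracy $\delta$, every intervention played has regret at most $700N^2H^3\delta$. This also holds before the first halving, when $\delta=m$.

At most $N$ iterations freeze a node. At most $N$ add a node to $\mathcal K$, since $a^-$ and $a^+$ agree on $\mathcal K$. Completing an iteration with $\delta=m2^{-j}$ takes at least $4^j$ rounds. The number of iterations started is therefore $J\le2N+\log_4T+2$.

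Suppose that iteration $j$ has accuracy $\delta_j$ and occupies $T_j$ rounds. By Section 3.3, $T_j=O(N^4m^2\iota/\delta_j^2)$, so $\delta_jT_j=O(mN^2\sqrt{\iota T_j})$. By the Cauchy–Schwarz inequality, the regret is at most
$$700N^2H^3\sum_{j=1}^J\delta_jT_j=O\big(mN^4H^3\sqrt{\iota JT}\big)=\tilde O\big(mN^{9/2}H^3\sqrt T\big).$$
This proves Theorem 3. ∎

## E Proof of Theorem 4 (Computational Lower Bound)

We use the fact that approximating Max-Cut within any constant ratio greater than $16/17$ is $\mathsf{NP}$-hard [18].

Take an instance with edge set $E$, no isolated vertices, and maximum cut size $\mathrm{MC}\ge|E|/2$. Construct a model with the following nodes.

- One root is uniform on $\{0,1\}$.
- For each vertex $j$, a node $U_j$ has the root as its parent. Its weight is $1/2$ under bit $0$ and $1$ under bit $1$.
- For each edge $e=\{j,l\}$, a node $Y_e$ has parents $U_j,U_l$. Its weights are $(2/3,1/3)$ under bit $0$ and $(1/3,2/3)$ under bit $1$.
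- A node $W$ has weight $\deg(j)/(2|E|)$ from each $U_j$, under both bits.
- The reward has weight $\theta/|E|$ from each $Y_e$ and weight $-\theta$ from $W$, under both bits.

All noises are independent, and those of non-roots are uniform on $\{\pm1\}$. The depth is three, there is one negative edge, and all variables are bounded by $7$. The paths from non-roots to the reward have total absolute weight $1+4\theta\le5$, and the total for any other node is at most $2$. Only the nodes $U_j$ have paths of both signs, and their negative paths have total absolute weight $\theta$. Hence $\gamma\le\theta$.

The mean reward is
$$\mu_N(a)=\frac\theta{|E|}\sum_{e=\{j,l\}}\Big(\mu_{Y_e}(a)-\frac{\mu_{U_j}(a)+\mu_{U_l}(a)}2\Big)=\frac\theta{6|E|}\sum_{e=\{j,l\}}\pm\big(\mu_{U_j}(a)-\mu_{U_l}(a)\big),$$
where the bit of $Y_e$ selects the sign of term $e$. The bits of the nodes $U_j$ define a cut, whose size we denote by $\mathrm{cut}(a)$. Since $\mu_{U_j}\in\{1/4,1/2\}$,
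$$\mu_N(a)\le\frac{\theta\,\mathrm{cut}(a)}{24|E|},\qquad\max_a\mu_N(a)=\frac{\theta\,\mathrm{MC}}{24|E|}.$$

Simulate a learner with expected regret at most $\theta T/2000$, and output the largest cut that it plays. The expected shortfall from $\mathrm{MC}$ is at most $24|E|/2000\le0.024\,\mathrm{MC}$. By Markov's inequality, with probability at least $1/2$ the cut has size at least $0.952\,\mathrm{MC}$. Since $0.952>16/17$, this implies $\mathsf{NP}=\mathsf{RP}$. ∎

**Regular models.** The same construction excludes polynomial-time regret $\mathrm{poly}(N,1/\eta)\,T^{1-c}$ on $\eta$-regular models. Let $D$ be a sufficiently large polynomial in $N$. Reduce the magnitude of each nonzero entry of $B^0$ and $B^1$ by an independent uniform element of $\{1,\dots,D\}/D^2$. This preserves all signs and changes each mean by at most $\mathrm{poly}(N)/D$.

Each shift in the definition of regularity is a nonzero polynomial of degree at most three in the weights. By the Schwartz–Zippel lemma, all shifts are nonzero with probability at least $1-3N^2/D$. The weights have a common denominator of polynomial size, so the model is then $\eta$-regular with $1/\eta=\mathrm{poly}(N)$. At a sufficiently large polynomial horizon, the assumed regret bound again yields a $0.952$-approximate cut with probability at least $1/2$.

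## F Proofs of Theorem 5 and Corollary 1 (Known Signs)

We use the following guarantee [19, Theorem 3.1]. With $K$ arms and losses in $[0,1]$, EXP3 has expected regret at most $\sqrt{2TK\log K}$ against every fixed arm. The losses may depend on the past, provided that they are conditionally independent of the current draw.

Let $Y_k^\sigma(t)$ be the value that $X_k$ would take under $a(t)^{k\leftarrow\sigma}$ with the noise of round $t$. The pair $(Y_k^0(t),Y_k^1(t))$ is conditionally independent of $a_k(t)$ given the past, and node $k$ observes the entry that it selects. By Lemma 1(b), the mean of $Y_k^\sigma(t)$ given the past and $a(t)$ is $Q_k^\sigma(\mu(a(t)))$. Clipping changes this mean by at most
$$\int_{m\sqrt{2\log T}}^\infty2e^{-u^2/(2m^2)}\,du\le\frac{3m}T .$$
Rescaling the payoffs to $[0,1]$ and comparing with the arm $a_k^*$ gives
$$\mathbb E\sum_{t=1}^T\tau_k\Big[Q_k^{a_k^*}\big(\mu(a(t))\big)-\mu_k(a(t))\Big]\le4M\sqrt T+6m .$$
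Multiply by $|h_{k,N}(a^*)|=\tau_kh_{k,N}(a^*)$ and sum over $k$. By Lemma 1(a), applied at $a^*$ with $y=\mu(a(t))$, the left side becomes $\mathbb E[\mathcal R(T)]$. The right side is at most $H(4M\sqrt T+6m)$. This proves Theorem 5. ∎

For Corollary 1, first probe every node at $\mathbf 0$ with $\delta=\eta/4$. This takes $\tilde O(RN)$ rounds. On $\mathcal E$, regularity makes the probe of every $k\in\mathcal S$ decisive for $N$, so (3) identifies $\tau_k$. The remaining signs can be chosen arbitrarily. Now apply Theorem 5 with $H=2d^{L-1}$. ∎

## G Proof of Theorem 6 (Statistical Lower Bounds)

We use Assouad's method. The graph has a root equal to $1$, its $n$ children, and a reward node whose parents are these children. The other noises are independent standard Gaussians. Let $\rho=1/(4\sqrt T)$. For $u\in\{\pm1\}^n$, consider the two families
$$\begin{aligned}&\text{(1)}\quad X_k=\rho\big(1+u_k(2a_k-1)\big)+\epsilon_k,&&X_N=n^{-1/2}\sum_kX_k+\epsilon_N,\\&\text{(2)}\quad X_k=a_k+\epsilon_k,&&X_N=\rho\sum_ku_kX_k+\epsilon_N .\end{aligned}$$
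The constant terms are the weights from the root. Since $T\ge n^2$, both families satisfy Assumption 2 with $m=2$. Family (1) has nonnegative weights and $H=1+\sqrt n$. Family (2) is coherent, with total influence $1+n\rho\le2$.

In both families, the optimal bit is $a_k=(1+u_k)/2$. Each wrong bit costs $2\rho/\sqrt n$ in family (1) and $\rho$ in family (2), and these costs add.

Reversing $u_k$ changes the conditional law of a single node. The Kullback–Leibler divergence per round is $2\rho^2$ in family (1), and $2\rho^2\,\mathbb E[X_k^2]\le4\rho^2$ in family (2). Over $T$ rounds it is at most $1/4$. By Pinsker's inequality, the two laws of the interaction are within total variation distance $1/2$.

For uniformly random $u$, each bit is therefore wrong in each round with probability at least $1/4$. Summing over bits and rounds gives average regret at least $\sqrt{nT}/8$ in family (1) and $n\sqrt T/16$ in family (2). ∎
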